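# From Sliding Windows to Arbitrary Lifetimes: A General Reduction for Deterministic Algorithms and Smooth Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a time-decaying stream, each item arrives with its own lifetime, at most $L$. Sliding windows are the case of equal lifetimes. We reduce the general case to this one for statistics that ignore the order of the items, where windows may contain idle steps. Every such statistic with a deterministic sliding-window approximation scheme in polylogarithmic memory also has one under arbitrary lifetimes. For monotone statistics, a deterministic $s$-bit window algorithm with error $\epsilon$ gives error $(6D+1)\epsilon$ with $O(DL^{1/D}s^2)$ bits. This trade-off is essentially optimal: for some statistics with polylogarithmic $s$, error below $D\epsilon$ requires $\Omega(L^{1/D}/D^2)$ bits. These reductions bound memory but not update time. For randomized algorithms, we prove a reduction under a smoothness condition, which holds for monotone norms and for monotone functions with diminishing returns. We also extend the smooth histogram framework of Braverman and Ostrovsky to arbitrary lifetimes, for order-invariant functions. Its overhead in memory and time is polylogarithmic when the function's range and smoothness modulus are polynomial.

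## I. Introduction

Data in a stream rarely stays relevant forever. An interaction between two users goes stale, a certificate expires, and a contract ends. The sliding-window model [3] gives every item the same lifetime, and it has a large algorithmic literature. To track influential users, Zhao et al. [1] proposed a more flexible model in which each item carries its own lifetime.

**Arbitrary lifetime challenge.** When lifetimes differ, the alive items no longer form a suffix of the stream, and the standard histogram techniques [3], [4] do not apply directly. The BasicReduction algorithm of [1] runs $L$ instances of an insertion-only algorithm. Their HistApprox algorithm runs only a few, but it stores all alive items and replays them whenever it creates an instance. A follow-up paper removed this storage only heuristically [2].

Blank et al. [5] later studied the same model for counting, sampling and clustering. They asked which problems truly need more memory than in sliding windows, and which only need a better algorithm. They also remarked that smooth histograms seem inapplicable. This leads to our question: *when does a sliding-window algorithm imply an algorithm for arbitrary lifetimes, and at what price?*

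**Present work: a general reduction.** We keep the plan of [1], which is to maintain a few instances and create new ones by copying. Without replay, two concerns arise.

- *Accumulated error.* A copy has seen the wrong set of items, and copies are made from copies.
- *Number of instances.* Decisions to keep an instance rest on wrong inputs, so they need not reflect any real change in the statistic.

**Example 1.** Suppose we count distinct items, and many instances have missed a long-lived batch $Z$. If $Z$ arrives again with many shorter lifetimes, it looks new to each of these instances. Every part of the histogram then seems to need refinement, although no true count has changed.

An instance that has seen *too much* is never fooled in this way. Our algorithm, HistTree, therefore copies instances that have seen a superset of the required items, whereas HistApprox copies one that has seen a subset. Every refinement then exhibits a real change, and each such change costs any sliding-window algorithm a constant amount of memory. A tree of depth $D$ on the expiration times ensures that each answer suffers at most $D$ errors.

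**Contributions.** All statistics below are order-invariant.

- We show that deterministic approximation schemes with polylogarithmic memory exist for arbitrary lifetimes exactly when they exist for sliding windows with idle steps. No monotonicity, smoothness or mergeability is assumed, and update time is unrestricted (Theorem 4).
- For monotone statistics, we determine the price at fixed accuracy. Over a wide range of memory budgets $S$, the error of a deterministic window algorithm grows by a factor $\Theta(\log L/\log S)$ in the worst case (Theorems 3 and 7).
- We transfer randomized window algorithms under a weak smoothness condition (Theorem 5). For functions that are smooth in the sense of [4], an insertion-only algorithm suffices (Theorem 6).

## II. Preliminaries and Problem Formulation

### A. Statistics

Items come from a finite universe $\Sigma$. For multisets of items, $A+B$ is the sum, $tA$ is the sum of $t$ copies, and $\subseteq$ and $|A|$ respect multiplicities. We write $\log$ for $\log_2$.

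**Definition 1 (Statistic).** A statistic $g$ maps finite multisets to a metric space with distance $\rho$, which may take the value $\infty$. An answer $a$ has *error* $\epsilon$ on $X$ if $\rho(a,g(X))\le\epsilon$. The statistic is *monotone* if its values are vectors with finitely many coordinates in $[-\infty,\infty)$, $\rho$ is the largest coordinate difference, and adding items never decreases a coordinate. Two coordinates equal to $-\infty$ differ by $0$.

Approximating $h\ge0$ within a factor $e^{\epsilon}$ is the case $g=\ln h$.

**Example 2.** Let items be directed edges, and let $f_X(S)$ count the nodes reachable from a seed set $S$ through the edges of $X$, as in [1]. Then $g(X)=(\ln f_X(S))_S$ is monotone. The same holds for the logarithms of all cut values, or of all clustering costs. The vector of relative item frequencies is a statistic that is not monotone.

### B. Time-Decaying Streams and Sliding Windows

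An item that arrives at time $\tau$ with lifetime $l\in\{1,\dots,L\}$ is alive at times $\tau,\dots,\tau+l-1$. The lifetime is revealed on arrival. At most $n$ items arrive in any $2L$ consecutive steps, and $n,L\ge2$.

**Definition 2 (Window Algorithm).** An $(s,\epsilon,W)$-window algorithm for $g$ receives one item or nothing at each step. It keeps $s$ bits between steps. After each step it answers with error $\epsilon$ on the items of the last $W$ steps. If it is randomized, each answer must be correct with probability at least $2/3$.

To simplify bounds we assume $s\ge\log(nL)$. Memory means the bits kept between arrivals, and streams do not depend on the algorithm's coins. Feeding at most $W$ items in consecutive steps turns a window algorithm into an insertion-only algorithm.

### C. Problem Formulation

**Problem 1 (Tracking with Deadlines).** At most $n$ pairs $(e,z)$ arrive in any order, where $e\in\Sigma$ and $z\in\{1,\dots,L\}$ is the *deadline* of $e$. At any moment, given $x\in\{1,\dots,L\}$, approximate $g(X_x)$. Here $X_x$ is the multiset of items seen so far with deadline at least $x$.

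**Remarks.**

- Problem 1 captures unbounded time-decaying streams. Cut time into blocks of $L$ steps. For each block, solve Problem 1 on the items alive at some time in it, with an item's last alive position in the block as its deadline. These items arrive within $2L$ steps, and only two blocks are in progress at once.
- It captures decaying weights, with a different profile for each item. An item with integer weights $w(0)\ge\dots\ge w(L)=0$ becomes $w(l-1)-w(l)$ copies of lifetime $l$, for each $l$. Then $n$ counts copies.
- It captures windows over out-of-order streams and correlated aggregates [7]. The deadline is the timestamp or the selection attribute.

## III. A Basic Approach

The basic approach runs one insertion-only instance for each $x$. To share instances, we need to know when two inputs are interchangeable, whatever arrives later.

### A. Negligible Items

**Definition 3 (Context Distance).** For $B\subseteq A$ with $|A|\le N$, let
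$$d_N(B,A)=\max_{C:\ |A+C|\le N}\rho\big(g(B+C),\,g(A+C)\big).$$
We call $Y$ *$\alpha$-negligible over $B$* if $d_n(B+Y',B+Y)\le\alpha$ for every $Y'\subseteq Y$.

Two facts follow at once. Adding common items cannot increase the distance:
$$d_N(B+Z,A+Z)\le d_N(B,A)\qquad\text{if }|A+Z|\le N.\tag{1}$$
For monotone $g$, the vector $g(B+Y'+C)$ lies between $g(B+C)$ and $g(B+Y+C)$, so
$$d_n(B,B+Y)\le\alpha\ \Longrightarrow\ Y\text{ is $\alpha$-negligible over }B.\tag{2}$$

### B. Counting Changes with a Sliding Window

**Definition 4 (Chain Number).** Let $\lambda_N(\beta)$ be the largest $m$ for which there are multisets
$$B_1\subseteq A_1\subseteq B_2\subseteq A_2\subseteq\dots\subseteq B_m\subseteq A_m$$
with $|A_m|\le N$ and $d_N(B_i,A_i)>\beta$ for all $i$.

**Theorem 1.** *If $g$ has a deterministic $(s,\epsilon,3N)$-window algorithm, then $\lambda_N(2\epsilon)\le s$. If it has a randomized one, then $\lambda_N(2\epsilon)\le13s$.*

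All proofs appear after the references.

**Remark.** Theorem 1 says that the chain $X_L\subseteq\dots\subseteq X_1$ has few significant steps at any moment. However, these steps move as items arrive, and rounding the histogram again after each arrival could add error every time.

## IV. HistTree: Sharing Instances without Replay

### A. Basic Idea

Fix an integer $1\le D\le\lceil\log L\rceil$ and let $b=\lceil L^{1/D}\rceil$. Consider the complete $b$-ary tree of intervals whose root is $\{1,\dots,b^D\}$ and whose nodes at depth $D$ are singletons. HistTree keeps a subtree in which each node has all of its children or none.

Each kept node $I$ is associated with two multisets, which are not stored:

- $B_I$ consists of the input inherited from the parent, and the later items that are alive throughout $I$.
- $Y_I$ consists of the later items that are alive in only part of $I$.

Node $I$ stores insertion-only instances $\mathcal A_I^0$ with input $B_I$ and $\mathcal A_I^1$ with input $B_I+Y_I$. In Section V-B it also stores $\mathcal A_I^t$ with input $B_I+tY_I$. Thus an item added to $B_I$ is fed once to every instance, and an item added to $Y_I$ is fed $j$ times to $\mathcal A_I^j$.

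A test on these instances decides whether $Y_I$ is negligible. If it is, one instance can serve every query in $I$.

### B. Algorithm Description

```
Algorithm 1: HistTree
  keep only the root, with B = Y = ∅
  on arrival of (e,z):  Update(root, e, z)
  on query x:           return the answer of A¹_I for the leaf I containing x

Procedure Update(I, e, z)
  old ← a copy of A¹_I
  if z ≥ max I:       add e to B_I
  else if z ≥ min I:  add e to Y_I
  if |I| = 1 or Test(I) passes:
      delete all descendants of I
  else:
      if I is a leaf:
          create each child J, with all its instances copies of old
          (so B_J is the input of old, and Y_J = ∅)
      for each child J of I:  Update(J, e, z)
```

Children are copied from the state *before* the item that made the test fail. A node may be split and collapsed many times. A collapse discards the errors made by its descendants, because the node's own instances have kept running.

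### C. Algorithm Analysis

Fix $N\ge n$. Call a test *$(\alpha,\beta)$-correct* if passing implies that $Y_I$ is $\alpha$-negligible over $B_I$, and failing implies $d_N(B_I,B_I+Y_I)>\beta$.

**Theorem 2.** *Let $g$ be any statistic, and suppose that all tests so far were $(\alpha,\beta)$-correct. After each update:*

1. *HistTree keeps at most $1+bD\lambda_N(\beta)$ nodes.*
2. *For every leaf $I$ and every $x\in I$, we have $\rho\big(g(B_I+Y_I),g(X_x)\big)\le D\alpha$.*

**Remark.** The instances $\mathcal A_I^1$ see some expired items. If a solution must consist of alive items, give each node one more instance. Copy it from the parent's extra instance, again before the current item, and feed it only items with $z\ge\max I$. The proof shows that at a leaf its input $K$ satisfies $K\subseteq X_x$, and that $\rho(g(K),g(X_x))\le D\alpha$ for monotone $g$.

## V. Reductions and Their Limit

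### A. Deterministic Algorithms

A deterministic algorithm is correct on every continuation of its input. So we can measure the context distance by trying all continuations on two stored states.

**Theorem 3.** *Let $g$ be monotone and have a deterministic $(s,\epsilon,3n)$-window algorithm, where $\epsilon\ge0$. For every integer $1\le D\le\lceil\log L\rceil$, Problem 1 has a deterministic algorithm with error $(6D+1)\epsilon$ and $O(DL^{1/D}s^2)$ bits of memory.*

Without monotonicity, (2) fails, since the items of $Y$ may cancel each other. We show that substantial cancellation would create a long chain, which Theorem 1 forbids.

**Theorem 4.** *Let $g$ be any statistic, $c\ge1$ and $\kappa\ge2+\log|\Sigma|$. Suppose that for all $W\ge2$ and $\epsilon\in(0,1)$, $g$ has a deterministic window algorithm with window $W$, error $\epsilon$ and at most $(\kappa\epsilon^{-1}\log W)^c$ bits. Then for all $n$, $L$ and $\epsilon\in(0,1)$, Problem 1 has a deterministic algorithm with error $\epsilon$ and $(\kappa\epsilon^{-1}\log(nL))^{O(c^2)}$ bits.*

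**Remarks.**

- Sliding windows are time-decaying streams with $L=W$ and $n=2W$. Hence the two models have such schemes for exactly the same statistics.
- The test is an exhaustive search, so these two theorems give no useful bound on update time.

### B. Randomized Algorithms

A randomized instance may err on some continuations, so we use a different test. It compares the answers on $B_I$ and $B_I+tY_I$.

**Definition 5 (Smoothness).** For an integer $t\ge1$ and $\alpha,\gamma>0$, a monotone statistic is *$(t,\alpha,\gamma)$-smooth* if, whenever $|B+Y|\le n$,
$$\rho\big(g(B),g(B+tY)\big)\le\gamma\ \Longrightarrow\ d_n(B,B+Y)\le\alpha .$$

For $t=1$ and $g=\ln h$, this is the smoothness of [4] up to a change of parameters, because every sub-multiset is a suffix of some ordering. Larger $t$ admits more statistics.

Say that $h$ has *diminishing returns* if $h(A+C)-h(A)\le h(B+C)-h(B)$ whenever $B\subseteq A$.

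**Lemma 1.** *Let all functions below be nonnegative and nondecreasing.*

*(a) If each $h_v$ has diminishing returns, then $(\ln h_v)_v$ is $(1,\alpha,\alpha)$-smooth.*

*(b) If $h$ is subadditive and $h(tY)=t\,h(Y)$ for all $Y$, then $\ln h$ is $(t,2/t,\gamma)$-smooth for all $\gamma\le\ln2$.*

*(c) If each $h_v$ has diminishing returns and $p\ge1$, then $\ln\|(h_v)_v\|_p$ is $(1,\alpha,\frac1p\ln(1+\alpha^p))$-smooth.*

Family (a) includes one-hop influence, cut values and clustering costs. Family (b) includes all monotone norms of the frequency vector, and all objectives $\max_S\sum_{e\in X}f_e(S)$ with $f_e\ge0$.

In the next two theorems, all answers are correct together with probability at least $1-\delta$, and $r=D\log n+\log(L/\delta)$.

**Theorem 5.** *Let $g$ be $(t,\alpha,\gamma)$-smooth and have a randomized $(s,\epsilon,3tn)$-window algorithm with $\epsilon\le\gamma/(8t)$. For every integer $1\le D\le\lceil\log L\rceil$, Problem 1 has a randomized algorithm with error $D\alpha+\epsilon$ and $O(DL^{1/D}s^2r)$ bits.*

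For family (a), take $\alpha=\gamma=8\epsilon$. For family (b) with $\epsilon\le1/24$, take $t=\lfloor1/(12\epsilon)\rfloor$ and $\gamma=8t\epsilon$. In both cases the error is $O(D\epsilon)$.

For smooth scalar functions, no window algorithm is needed.

**Theorem 6.** *Let $h$ be nondecreasing, with values in $\{0\}\cup[1,R]$ on multisets of size at most $n$. Suppose that $\ln h$ is $(1,\alpha,\mu(\alpha))$-smooth for every $\alpha\in(0,1)$, where $0<\mu(\alpha)\le\alpha$. For $\epsilon\in(0,1)$, let $D=\lceil\log L\rceil$ and $\gamma=\mu(\epsilon/(2D))$. Suppose an insertion-only algorithm estimates $\ln h$ with error $\gamma/8$ and success probability $2/3$. Then Problem 1 can be solved for $\ln h$ with error $\epsilon$ using*
$$O\Big(Dr\Big(1+\frac{\ln R}{\mu(\gamma/2)}\Big)\Big)$$
*runs of that algorithm, with $O(\log L)$ extra bits per run. The same expression bounds the number of update, query and copy operations per arrival.*

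If $\mu(\alpha)$ is polynomial in $\alpha$, the overhead is polynomial in $\epsilon^{-1}\log(nLR/\delta)$.

**Example 3.** In a network on $\nu$ nodes, let $h_v$ count the distinct nodes that $v$ has directly influenced. The norm $\|(h_v)_v\|_2$ can be $(1+\epsilon)$-approximated on insertion-only streams with $\sqrt\nu\cdot\mathrm{poly}(\epsilon^{-1}\log(n\nu))$ bits [8]. By Lemma 1(c) and Theorem 6, $\sqrt\nu\cdot\mathrm{poly}(\epsilon^{-1}\log(nL\nu))$ bits suffice under arbitrary lifetimes.

### C. A Matching Lower Bound

The factor $D$ in Theorem 3 cannot be avoided by any algorithm.

**Theorem 7.** *For every $\epsilon>0$ and all integers $L,D$ with $1\le D\le\log(L/3)$, there is a monotone real-valued statistic with the following properties.*

1. *For every $W$, it has a deterministic $(O(D\log(LW)),\epsilon,W)$-window algorithm.*
2. *On streams with lifetimes at most $L$, any algorithm whose answers each have error less than $D\epsilon$ with probability $2/3$ needs $\Omega(L^{1/D}/D^2)$ bits. This holds with at most one arrival per step and at most $L$ items in total.*

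**Remark.** Consider a memory budget $S$ with $(s\log L)^4\le S\le L^{1/3}$. Theorem 3 with $D=\lceil2\log L/\log S\rceil$ uses $O(S)$ bits and multiplies the error by $O(\log L/\log S)$. For large $L$, Theorem 7 with $D=\lfloor\log L/(3\log S)\rfloor$ shows that a factor $\Omega(\log L/\log S)$ is necessary, already for a statistic with $s=O(\log^2L)$.

## VI. Related Work

**Sliding Windows.** Datar et al. [3] introduced exponential histograms. Braverman and Ostrovsky [4] extended the approach to smooth functions, and Krauthgamer and Reitblat [9] to almost-smooth ones. These frameworks run instances on suffixes. They allow order-dependent functions, which we do not treat. Ganardi et al. [16] relate exact window algorithms to the Myhill–Nerode classes of suffixes. Our context distance is a metric version of that equivalence, and Theorem 1 is a standard indexing argument.

**Time-Decaying Streams.** Cohen and Strauss [6] showed that sliding-window techniques handle general decay functions for sums. Our theorems establish an analogous principle for general statistics and item-specific decay. Braverman et al. [10] build coresets under polynomial decay. The idea of refining a histogram by copying instances comes from [1], [2]. Peng and Rubinstein [11] reduce known deletion order to the incremental setting, but their concern is update time and they keep the items.

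**Out-of-Order Streams and Correlated Aggregates.** Trees of intervals that split when they become heavy appear in [12], [13], [14], for quantiles, counts and sums. Greenwald and Khanna [15] maintain upper and lower rank bounds for quantiles.

The closest general result is by Tirthapura and Woodruff [7], who also use such trees. They need a superadditive aggregate with further growth and stability conditions, and a sketch that can be merged. Our theorems need neither superadditivity nor merging. For instance, no positive power of the statistic in Example 3 is superadditive. The new ingredient is to test negligibility over an inherited superset, and to bound the tree by the chain number.

**Other Techniques.** Feldman et al. [17] use exhaustive search over inputs to simulate deterministic order-invariant streaming algorithms in a distributed model. The communication problem behind Theorem 7 is the chain problem of [18], [19]. We include a proof of the bound we need for it.

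## VII. Conclusion

HistTree reduces arbitrary lifetimes to sliding windows for deterministic algorithms, and for randomized algorithms on smooth statistics. For monotone statistics, the loss in accuracy of the deterministic reduction is optimal up to a constant factor. The reductions transfer algorithms, and do not themselves supply a small-memory algorithm for multi-hop influence spread. We leave open whether every randomized window scheme transfers, and whether the quadratic dependence on $s$ is necessary.

## Proof of Theorem 1

Take a chain as in Definition 4 with $\beta=2\epsilon$. Put $A_0=\emptyset$ and $Y_i=A_i-B_i$. Choose $C_i$ with $|C_i|\le N$ and $\rho(g(B_i+C_i),g(A_i+C_i))>2\epsilon$.

We encode $\xi\in\{0,1\}^m$ as a stream. For $i=m,m-1,\dots,1$, do the following.

1. Reserve a slot of $2|Y_i|$ steps. Send $Y_i$ in its first half if $\xi_i=0$, and in its second half if $\xi_i=1$. The other half is idle.
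2. Send $B_i-A_{i-1}$.

This takes at most $2N$ steps, and the slot positions do not depend on $\xi$. Let $\sigma$ be the resulting memory state.

Let $p_i$ be the last step of the first half of slot $i$. The items sent after step $p_i$ form $B_i$ if $\xi_i=0$, and $A_i$ if $\xi_i=1$. Starting from $\sigma$, send $C_i$, which ends by step $3N$, and then idle until step $p_i+3N$. The window now holds $B_i+C_i$ or $A_i+C_i$, according to $\xi_i$. So an answer with error $\epsilon$ determines $\xi_i$.

In the deterministic case, $\sigma$ determines $\xi$, and hence $s\ge m$. In the randomized case, take $\xi$ uniform, and let $H$ be the binary entropy function. Independence of the bits and Fano's inequality give
$$s\ge\sum_i I(\sigma;\xi_i)\ge m\big(1-H(1/3)\big)\ge m/13.\qquad\blacksquare$$

## Proof of Theorem 2

**Inputs of the instances.** Number the arrivals so far $1,\dots,u$ and regard them as distinct objects. Let $I$ be a kept node, and let $I_0,\dots,I_j=I$ be the path to it from the root. Let $c_i$ be the number of arrivals before the update in which $I_i$ was last created. Put $c_0=0$ and $c_{j+1}=u$. Deleting a node deletes its descendants, so $c_0\le\dots\le c_{j+1}$.

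Call arrivals $c_i+1,\dots,c_{i+1}$ *period $i$*. Among them, let $K_i$ be those with $z\ge\max I_i$, and let $Y_i$ be those with $\min I_i\le z<\max I_i$. By induction on $i$, at the end of period $i$ node $I_i$ held the pair $(B_i,Y_i)$, where
$$B_i=(K_0+Y_0)+\dots+(K_{i-1}+Y_{i-1})+K_i.\tag{3}$$
If period $i$ is empty, this means the pair with which $I_i$ was created. With $K=K_0+\dots+K_j$, we obtain
$$B_I+Y_I=K+Y_0+\dots+Y_j\ \supseteq\ X_{\min I},\tag{4}$$
because $\min I_i\le\min I$ for all $i$.

**Number of nodes.** Let $J_1,\dots,J_m$ be the internal nodes at one depth, ordered from the latest deadlines to the earliest. All of them failed the test in the last update. Put $A_i=X_{\min J_i}$ and $P_i=A_i-Y_{J_i}$. The items of $Y_{J_i}$ have deadlines in $J_i$, so
$$P_1\subseteq A_1\subseteq P_2\subseteq A_2\subseteq\dots\subseteq P_m\subseteq A_m.$$
By (4), $B_{J_i}+Y_{J_i}=A_i+Z_i$ for some $Z_i$, and then $B_{J_i}=P_i+Z_i$. By (1),
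$$d_N(P_i,A_i)\ge d_N(B_{J_i},B_{J_i}+Y_{J_i})>\beta.$$
Thus $m\le\lambda_N(\beta)$. Internal nodes occur at no more than $D$ depths and have $b$ children each, which proves part 1.

**Error.** Now let $I$ be a leaf and $x\in I$. We claim that each $Y_i$ is $\alpha$-negligible over $B_i$. This is trivial if $Y_i$ is empty. Otherwise period $i$ is nonempty and $I_i$ is not a singleton. At the end of that period $I_i$ was a leaf, either because $i=j$ or because its children were created in the next update. So it had just passed the test, and the claim follows.

Choose any $Y_i'\subseteq Y_i$, and for $0\le i\le j+1$ define
$$H_i=K+Y_0+\dots+Y_{i-1}+Y_i'+\dots+Y_j'.$$
By (3), $B_i\subseteq K+Y_0+\dots+Y_{i-1}$. Hence $H_i=B_i+Y_i'+C$ and $H_{i+1}=B_i+Y_i+C$ for some $C$, and $|H_{i+1}|\le n$. It follows that $\rho(g(H_i),g(H_{i+1}))\le\alpha$. At depth $D$ we have $Y_D=\emptyset$, so at most $D$ of these distances are nonzero. Therefore
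$$\rho\big(g(H_0),\,g(B_I+Y_I)\big)\le D\alpha.$$

All items of $K$ have deadline at least $x$. If $Y_i'$ consists of the items of $Y_i$ with deadline at least $x$, then $H_0=X_x$ by (4). This proves part 2.

If instead all $Y_i'$ are empty, then $H_0=K$. Since $K\subseteq X_x\subseteq B_I+Y_I$, the remark after the theorem follows for monotone $g$. $\blacksquare$

## Proof of Theorem 3

We describe the test for a deterministic $(s,\epsilon,3N)$-window algorithm with any $N\ge n$, since the next proof also uses it.

Use this algorithm for all instances, and keep the counter $|B_I+Y_I|$ at each node. For every sequence $C$ of at most $N-|B_I+Y_I|$ items, feed $C$ to copies of $\mathcal A_I^0$ and $\mathcal A_I^1$. The test passes if the two answers are within distance $4\epsilon$ for every $C$.

Each copy receives at most $N$ items, so both answers have error $\epsilon$. By the triangle inequality,
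$$\text{pass}\Rightarrow d_N(B_I,B_I+Y_I)\le6\epsilon,\qquad\text{fail}\Rightarrow d_N(B_I,B_I+Y_I)>2\epsilon.\tag{5}$$

Take $N=n$. By (2), the test is $(6\epsilon,2\epsilon)$-correct. Theorems 1 and 2 give at most $1+bDs$ nodes, each with $O(s)$ bits, and $b\le2L^{1/D}$. The error is at most $6D\epsilon$ plus the error $\epsilon$ of the answering instance. $\blacksquare$

## Proof of Theorem 4

The following lemma replaces (2).

**Lemma 2.** *Let $|B+Y|\le n$, and let $m$ be an integer with $\lambda_N(\eta)<m$ and $mn\le N$. If $d_N(B,B+Y)\le\alpha$, then $Y$ is $(\eta+2m\alpha)$-negligible over $B$.*

*Proof.* Fix $Y'\subseteq Y$. The $m$ pairs
$$\big(B+jY+Y',\ B+(j+1)Y\big),\qquad j=0,\dots,m-1,$$
form a chain of multisets of size at most $N$. So for some $j$, the pair has context distance at most $\eta$.

Fix $C$ with $|B+Y+C|\le n$, and let $Z$ be $Y'$ or $Y$. Add $j$ copies of $Y$ to $B+Z+C$, one at a time. Every multiset along the way contains $B$ and has size at most $(j+1)n\le N$. So each addition moves $g$ by at most $d_N(B,B+Y)\le\alpha$.

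The two final values, $g(B+jY+Y'+C)$ and $g(B+(j+1)Y+C)$, are within $\eta$ by the choice of $j$. Hence $\rho(g(B+Y'+C),g(B+Y+C))\le\eta+2j\alpha$. $\square$

Let $D=\lceil\log L\rceil$, so that $b=2$. Put $\eta=\epsilon/(4D)$ and $N=n^2$. Let $s_1$ be the memory of the window algorithm with error $\eta/2$ and window $3N$, and let $m=s_1+1$. By Theorem 1, $\lambda_N(\eta)<m$.

If $m>n$, store the whole input in $O(m\log(L|\Sigma|))$ bits, which is within the claimed bound.

Otherwise $mn\le N$. Run HistTree with the window algorithm of error $\epsilon'=\eta/(12m)$ and window $3N$, and let $s_2$ be its memory. Use the test from the previous proof. By (5), passing implies $d_N(B_I,B_I+Y_I)\le\eta/(2m)$. So the test is $(2\eta,2\epsilon')$-correct by Lemma 2.

By Theorems 1 and 2, the error is at most $2D\eta+\epsilon'\le\epsilon$, and there are at most $1+2Ds_2$ nodes. Each takes $O(s_2+\log(nL))$ bits. Writing $T=\kappa\epsilon^{-1}\log(nL)$, we have $m\le T^{O(c)}$ and thus $s_2\le T^{O(c^2)}$. $\blacksquare$

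## Proof of Lemma 1

Write $A=B+Y$.

(a) If $h_v(A)\le e^\alpha h_v(B)$, then diminishing returns and monotonicity give
$$h_v(A+C)\le h_v(B+C)+(e^\alpha-1)h_v(B)\le e^\alpha h_v(B+C).$$

(b) If $h(B+tY)\le2h(B)$, then $t\,h(Y)=h(tY)\le2h(B)$. So
$$h(A+C)\le h(B+C)+h(Y)\le(1+2/t)\,h(B+C).$$

(c) Let $\mathbf h=(h_v)_v$, and suppose $\|\mathbf h(A)\|_p^p\le(1+\alpha^p)\|\mathbf h(B)\|_p^p$. Since $\mathbf h(A)\ge\mathbf h(B)\ge0$,
$$\|\mathbf h(A)-\mathbf h(B)\|_p^p\le\|\mathbf h(A)\|_p^p-\|\mathbf h(B)\|_p^p\le\alpha^p\|\mathbf h(B)\|_p^p.$$
Also $0\le\mathbf h(A+C)-\mathbf h(B+C)\le\mathbf h(A)-\mathbf h(B)$ in every coordinate. The triangle inequality now gives $\|\mathbf h(A+C)\|_p\le(1+\alpha)\|\mathbf h(B+C)\|_p$. $\blacksquare$

## Proof of Theorems 5 and 6

In both cases we have an insertion-only algorithm with error $\epsilon_0\le\gamma/8$ on up to $N=tn$ items. In Theorem 6, $t=1$ and $\alpha=\epsilon/(2D)$. Each instance consists of an odd number $\Theta(r)$ of independent runs and returns their coordinatewise median. This answer has error $\epsilon_0$ whenever a majority of the runs do.

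**All instances are accurate.** The tree depends on the coins, so we take a union bound over all instances that could be created. Name an instance by its node $I$, its superscript, and the creation times $c_1,\dots,c_j$ on the path to $I$. By (3), the name and the number of arrivals $u$ determine its input sequence.

Imagine running every named instance, whether or not HistTree creates it. Each starts as a copy of the appropriate instance of its parent and then uses fresh coins. HistTree creates each name at most once, so we may identify its instances with these.

Each named instance consists of independent runs on a fixed sequence. There are at most $6b^D(n+1)^{D+1}$ choices of a name and of $u$, and $b^D\le2L^2$. By a Chernoff bound and a union bound, $\Theta(r)$ runs suffice for all these answers to have error $\epsilon_0$ with probability at least $1-\delta$. Assume this event. The algorithm aborts if it exceeds the node bounds below, which does not happen on this event.

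**The test.** It passes if the answers of $\mathcal A_I^0$ and $\mathcal A_I^t$ are within distance $3\gamma/4$.

If it passes, then $\rho(g(B_I),g(B_I+tY_I))\le\gamma$. By smoothness and (2), $Y_I$ is $\alpha$-negligible over $B_I$.

If it fails, that distance exceeds $\gamma/2$. So for some $0\le j<t$,
$$\rho\big(g(B_I+jY_I),\,g(B_I+(j+1)Y_I)\big)>\gamma/(2t).$$
The context $C=jY_I$ then shows that $d_N(B_I,B_I+Y_I)>\gamma/(2t)$.

Thus the test is $(\alpha,\gamma/(2t))$-correct. By Theorem 2, the error is at most $D\alpha+\epsilon_0$, and there are at most $1+bD\lambda_N(\gamma/(2t))$ nodes.

**Theorem 5.** Here $\epsilon_0=\epsilon$ and $\gamma/(2t)\ge2\epsilon$, so Theorem 1 gives $\lambda_N(\gamma/(2t))\le13s$. Each node takes $O(sr)$ bits.

**Theorem 6.** Here $b=2$, and the error is at most $\epsilon/2+\gamma/8\le\epsilon$. Consider a chain with $d_n(B_i,A_i)>\gamma/2$ for all $i$. By smoothness, $\ln h$ increases by more than $\mu(\gamma/2)$ from $B_i$ to $A_i$. At most one pair has $h(B_i)=0$, and the other increases sum to at most $\ln R$. Hence
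$$\lambda_n(\gamma/2)\le1+\ln R/\mu(\gamma/2).$$
Each node holds $O(r)$ runs. An update touches only nodes of the tree before or after it, and performs $O(1)$ operations per run. $\blacksquare$

## Proof of Theorem 7

By scaling the statistic, it suffices to treat $\epsilon=1/2$. Let $M=\lfloor(L/3)^{1/D}\rfloor$. Then $M\ge2$ and $M\ge L^{1/D}/6$.

**The statistic.** An item is a sequence $(a_1,\dots,a_j)\in\{1,\dots,M\}^j$ with $1\le j\le D+1$. Its *level* is $j$, its *label* is $a_j$, and its *stem* is $(a_1,\dots,a_{j-1})$.

A multiset $X$ is *consistent* if all its stems are prefixes of its longest stem $(p_1,\dots,p_\ell)$. For empty $X$, take $\ell=0$. For consistent $X$, call a level $j\le\ell$ *marked* if $X$ has an item of level $j$ with label at least $p_j$. Let $g(X)$ be the number of marked levels, and let $g(X)=D$ if $X$ is inconsistent.

Adding items either destroys consistency or keeps every marked level marked, and it never restores consistency. Since $\ell\le D$, the statistic is monotone.

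**Part 1.** An insertion-only algorithm computes $g$ exactly with $O(D\log M)=O(\log L)$ bits. It keeps a consistency flag, the longest stem, and the largest label at each level.

Define $\phi(X)=\ell+g(X)$ for consistent $X$, and $\phi(X)=2D+1$ otherwise. This is a nondecreasing function with values in $\{0,\dots,2D+1\}$, computable from the same summary. We claim that
$$B\subseteq A,\ \ \phi(B)=\phi(A)\ \Longrightarrow\ g(A+C)\le g(B+C)+1\ \text{ for all }C.\tag{6}$$
This is clear if both are inconsistent. Otherwise $A$ and $B$ have the same longest stem, of length $\ell$, and the same marked levels. Then $A+C$ is consistent exactly when $B+C$ is, and in that case their longest stems agree. Levels up to $\ell$ are marked alike in both. So are levels above $\ell+1$, where $A$ has no items. Only level $\ell+1$ can differ, which proves (6).

Now run a histogram in the manner of [4]. Keep start times $w_1<w_2<\cdots$, each with the exact summary of its suffix, and add the current time at every step. While three consecutive suffixes have equal $\phi$, delete the middle one. Delete $w_1$ whenever $w_2$ is at or before the start $w$ of the window.

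At most $4D+4$ start times remain. Storing their ages, capped at $W+1$, and their summaries takes $O(D\log(LW))$ bits.

Let $g_1$ be the value of the first suffix. If $w_1=w$, the window has value $g_1$. Otherwise $w_1<w<w_2$, so $w_1$ and $w_2$ became neighbors through a deletion, when their suffixes had equal $\phi$. By (6) and monotonicity, the window has value $g_1$ or $g_1-1$. In both cases, the answer $g_1-1/2$ has error $1/2$.

**Part 2.** We send $n=DM+1$ items at times $1,\dots,n$. The stream is determined by bit vectors $\xi^1,\dots,\xi^D\in\{0,1\}^M$ and indices $p_1,\dots,p_D\in\{1,\dots,M\}$.

Start with the time interval $J_0=\{n+1,\dots,n+M^D\}$. In round $j=1,\dots,D$, split $J_{j-1}$ into $M$ equal parts $Q_1,\dots,Q_M$, numbered from the latest to the earliest. For each $y$, send the item $(p_1,\dots,p_{j-1},y)$. Its last alive time is $\max Q_y$ if $\xi^j_y=1$, and $\min Q_y-1$ otherwise. Then set $J_j=Q_{p_j}$.

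Finally, send $(p_1,\dots,p_D,1)$, alive throughout $J_0$. All lifetimes are positive and at most $n+M^D\le3M^D\le L$.

At the single time in $J_D$, the alive multiset is consistent, with longest stem $(p_1,\dots,p_D)$. At level $j\le D$, all items with label above $p_j$ have expired, and the item with label $p_j$ is alive exactly when $\xi^j_{p_j}=1$. So the statistic equals $\sum_j\xi^j_{p_j}$.

Choose the indices independently and uniformly. For $\theta\in\{0,1\}$ and $0\le i\le D$, let $\Pi_{\theta,i}$ be the distribution in which $\xi^j_{p_j}=\theta$ for $j\le i$, and all other bits are independent and uniform. The statistic is $0$ under $\Pi_{0,D}$ and $D$ under $\Pi_{1,D}$. So if an algorithm has error below $D/2$ with probability $2/3$, its answer distributions in these two cases have total variation distance at least $1/3$.

Suppose the algorithm has $S$ bits, and compare $\Pi_{\theta,j-1}$ with $\Pi_{\theta,j}$. Condition on everything before round $j$, including $p_1,\dots,p_{j-1}$. Let $\sigma$ be the state after round $j$ when $\xi^j$ is uniform. The items of round $j$ depend on $\xi^j$ but not on $p_j$, and the rest of the execution depends on this round only through $(\sigma,p_j)$. So the distance between the two answer distributions is at most
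$$\frac1M\sum_{y=1}^M\mathrm{TV}\big(\sigma,\ \sigma\mid\xi^j_y=\theta\big)\le\frac1M\sum_{y=1}^M\sqrt{\frac{I(\sigma;\xi^j_y)}{2}}\le\sqrt{\frac{S\ln2}{2M}},$$
with information measured in nats. The first inequality is Pinsker's, using that the distance is the same for both values of $\theta$. The second uses concavity and $\sum_yI(\sigma;\xi^j_y)\le S\ln2$.

Since $\Pi_{0,0}=\Pi_{1,0}$, summing over $j$ and $\theta$ gives
$$2D\sqrt{\frac{S\ln2}{2M}}\ge\frac13 .$$
Therefore $S\ge M/(13D^2)=\Omega(L^{1/D}/D^2)$. $\blacksquare$
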